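# SHARP FINITE-TIME GUARANTEES FOR THE ENHANCED GROMOV-WASSERSTEIN BARYCENTER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Enhanced Gromov-Wasserstein Barycenter (EGWB) method partitions a graph by running entropic mirror descent on a non-convex objective with a concave penalty. Its main theorem says that limit points are stationary, and recent work shows that the whole sequence converges. Neither result bounds the number of iterations. We determine that number. From a slightly perturbed start, the algorithm comes within $\delta$ of a hard clustering in $O(\delta^{-1}\ln\delta^{-1})$ iterations. It finds a $\delta$-stationary hard clustering in $\exp(O(1/\delta))$ iterations. For a fixed penalty per node, neither bound depends on the size of the graph, and a matching construction shows that $\exp(\Omega(1/\delta))$ iterations can be necessary. The upper bounds extend to arbitrary smooth energies, with no Łojasiewicz-type assumption. We also prove convergence of the outer alternating process for a positive entropy parameter, which was left open. With bounded inner loops, this convergence is geometric and needs no strict complementarity.

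## 1 INTRODUCTION

The Gromov-Wasserstein (GW) distance (Mémoli, 2011) compares two spaces through their pairwise relations. Matching a graph to $K$ isolated nodes in this distance produces a soft partition (Xu et al., 2019). Vincent-Cuaz et al. (2022) let the cluster sizes vary, and the EGWB method (Anonymous) also learns the target structure $D'$.

**Convergence of GW partitioning** EGWB uses Kullback-Leibler (KL) proximal steps of weight $\varepsilon$ and a concave penalty of weight $\lambda$. For a graph with $N$ nodes, Theorem 1 of that paper states that every limit point of its Algorithm 1 is stationary if
$$\lambda\ge N\max(D')^2-\varepsilon N/4. \tag{1}$$
Its Theorem 3 treats the outer process for $\varepsilon=0$, and the authors leave $\varepsilon>0$ open.

The strongest applicable results that we know are those of Chen & So (2026) and Chen, Fan & So (2026). They give convergence of the whole sequence for subanalytic objectives. Chen & So also obtain a local linear rate under strict complementarity and a Kurdyka-Łojasiewicz exponent of $1/2$. These guarantees are asymptotic. The usual finite-time analysis controls the KL divergence between consecutive iterates, which is small near *every* hard clustering, stationary or not (Chen, Li & So, 2024).

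**Contributions** We bound the true stationarity gap and the distance to a hard clustering in finite time, without changing the update (Theorem 1). We show that the resulting complexity $\exp(\Theta(1/\delta))$ is exact (Theorem 2). We then settle the convergence of the outer process for $\varepsilon>0$ (Theorem 3). If $D'$ is refreshed after every step, the threshold (1) can be dropped altogether.

## 2 GRAPH PARTITIONING WITH A GW BARYCENTER

**The objective** Let $N,K\ge2$. A *plan* is an element of
$$\Pi=\{\pi\in\mathbb R_+^{N\times K}:\pi\mathbf 1=\mathbf 1/N\}.$$
Write $\pi_j$ for its $j$-th column and $\nu_j=\mathbf 1^\top\pi_j$. Let $D$ be a symmetric similarity matrix, and let $D'=\mathrm{diag}(d_1,\dots,d_K)\succeq0$. Put $M=\max|D_{ii'}|$ and $d=\max_j d_j$. Up to an additive constant, the GW energy is
$$\mathcal E_{D,D'}(\pi)=\sum_j\big(d_j^2\nu_j^2-2d_j\,\pi_j^\top D\pi_j\big).$$

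**Updating $\pi$** For an energy $\mathcal E$, let $f=\mathcal E-\lambda\|\pi\|_F^2$. We study
$$\pi^{k+1}_{ij}=\frac1N\,\frac{\pi^k_{ij}\,e^{-g^k_{ij}/\varepsilon}}{\sum_l\pi^k_{il}\,e^{-g^k_{il}/\varepsilon}},\qquad g^k=\nabla f(\pi^k). \tag{2}$$
Algorithm 1 of EGWB is the case $\mathcal E=\mathcal E_{D,D'}$. Its original analysis uses $D\succeq0$.

**Updating $D'$** For $D\succeq0$, the optimal diagonal entries are $d_j(\pi)=\pi_j^\top D\pi_j/\nu_j^2$. We set $d_j(\pi)=0$ for an empty cluster, where the value has no effect. Then
$$\mathcal E_{D,D'}(\pi)=\bar{\mathcal E}(\pi)+\sum_j\nu_j^2\big(d_j-d_j(\pi)\big)^2,\qquad \bar{\mathcal E}(\pi)=-\sum_j\nu_j^2d_j(\pi)^2. \tag{3}$$
Round $t$ of the *alternating process* computes $D'(t)$ from $\pi(t)$ and then runs Algorithm 1 from $\pi(t)$ to obtain $\pi(t+1)$. With one step per round, the process is (2) with $\mathcal E=\bar{\mathcal E}$.

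## 3 FINITE-TIME ANALYSIS OF THE BARYCENTER METHOD

### 3.1 MEASURES OF PROGRESS

**Motivations** The method aims at a plan that is both hard and stationary. We measure these properties by
$$S(\pi)=1-N\|\pi\|_F^2,\qquad \mathrm{Gap}(\pi)=\max_{y\in\Pi}\langle\nabla f(\pi),\pi-y\rangle .$$
The softness $S$ vanishes exactly at hard clusterings, and the gap vanishes exactly at stationary points. We call $\pi$ *$\delta$-stationary* if $\mathrm{Gap}(\pi)\le\delta$.

Let $\Gamma^k$ be obtained by moving the mass of each row of $\pi^k$ to a largest entry. Since $|p|^2\le\max_jp_j$ for a probability vector $p$, we have $\|\pi^k-\Gamma^k\|_1\le2S(\pi^k)$. Here $\|\cdot\|_1$ is the entrywise norm.

**Settings** Let $L>0$ bound all second partial derivatives of $\mathcal E$, and all differences $\partial_{ij}\mathcal E-\partial_{ij'}\mathcal E$, in absolute value on positive plans. Put
$$\Lambda=\lambda/N,\qquad G=L+2\Lambda .$$
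We treat three settings.

- **(A) Algorithm 1.** Here $\mathcal E=\mathcal E_{D,D'}$, $D\succeq0$, condition (1) holds, and $\lambda\ge8d^2$. Any $L\ge2d^2+4dM$ is admissible.
- **(B) One step per round.** Here $\mathcal E=\bar{\mathcal E}$ and $D\succeq0$, with no threshold on $\lambda$ or $\varepsilon$. Any $L\ge34M^2$ is admissible.
- **(C) General energies.** Here $\mathcal E$ is any $C^2$ function, and $\varepsilon,\lambda\ge4L$. This covers Algorithm 1 with an indefinite $D$, such as an adjacency matrix.

**Initialization** Fix any positive plan $\hat\pi$ and any $\sigma\in(0,1]$. For $j<K$, multiply $\hat\pi_{ij}$ by $e^{\xi_{ij}}$, where the $\xi_{ij}$ are independent and uniform on $[-\sigma,\sigma]$. Renormalizing the rows gives $\pi^0$. No further randomness is used.

### 3.2 OPTIMIZATION GUARANTEES

**Theorem 1 (Finite-time convergence)** *Let $\lambda,\varepsilon>0$ and $T\ge2$, and assume (A), (B) or (C). With probability at least $1-T^{-N}$, both of the following hold.*

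*(i) The total softness satisfies*
$$\sum_{k<T}S(\pi^k)\le\frac{2K}{\ln(1+\Lambda/\varepsilon)}\,\ln\Big(T+\frac{GT}{\varepsilon\sigma}\Big).$$

*(ii) Suppose that $\sigma\ge1/T$, $\min_{ij}N\hat\pi_{ij}\ge1/T$ and $T\ge T_0$, where $T_0$ depends only on $K,L,\Lambda,\varepsilon$. Then some $k<T$ satisfies*
$$\|\pi^k-\Gamma^k\|_1\le2T^{-1/3},\qquad \max\{\mathrm{Gap}(\pi^k),\mathrm{Gap}(\Gamma^k)\}\le\frac{9G^2}{\Lambda\ln T}.$$

The rate in (ii) cannot be improved, even with two clusters.

**Theorem 2 (Matching lower bound)** *There are absolute constants $c_1,c_2>0$ with the following property. For every $\varepsilon>0$ and all sufficiently large $T$, there is an instance of (A) with*
$$K=2,\quad D'=I,\quad\lambda=N,\quad M\le c_2,\quad N\le c_2\ln T,$$
*and a plan $\hat\pi$ with entries at least $N^{-c_2}$, such that*
$$\mathrm{Gap}(\pi^k)\ge c_1/\ln T\qquad\text{for all }k\le T.$$
*This holds for every perturbation with $|\xi_{ij}|\le1$.*

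The last theorem is deterministic.

**Theorem 3 (Convergence of the alternating process)** *Let $D\succeq0$, $\varepsilon>0$ and $\lambda\ge0$, and let $\pi(0)$ be positive. Suppose that*
$$\lambda>N\max(D'(t))^2-\varepsilon N\qquad\text{for all }t. \tag{4}$$

*(i) If each inner loop is run to its limit, then $\pi(t)$ is eventually constant.*

*(ii) If each round takes between $1$ and $m$ steps, for a fixed $m$, then $\|\pi(t)-\pi^*\|_1=O(\rho^t)$ for some $\rho<1$ and some stationary point $\pi^*$ of $\Phi=\bar{\mathcal E}-\lambda\|\cdot\|_F^2$ on $\Pi$. For $m=1$, condition (4) is unnecessary.*

**Highlights** The concave penalty makes (2) expand volume in logarithmic coordinates, at a rate proportional to $S$. The available volume grows only polynomially with time, so the total softness is $O(\ln T)$. Together with descent, this limits the path length to $O(\sqrt{\ln T})$. The iterates must therefore stay in a small region for long periods. There the current gradient is close to the average of past gradients, and the iterate nearly minimizes that average.

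### 3.3 CONNECTIONS WITH OTHER RESULTS

**Learning in games** Iteration (2) is the multiplicative weights form of follow-the-regularized-leader (FTRL).

- Anagnostides et al. (2026a) prove exponential lower bounds for FTRL in potential games. Their upper bound $\exp(O(1/\delta^2))$ is for a modified scheme with lazy, alternating updates. Our bounds concern simultaneous updates on the penalized objective, and they match in the order of the exponent.
- Anagnostides et al. (2026b) show that Euclidean FTRL need not approach stationarity without an assumption such as analyticity. In setting (C), the penalty and the random start give a best-iterate guarantee for the entropic method under smoothness alone.
- Panageas et al. (2019) prove asymptotic saddle avoidance for a variant of multiplicative weights. Theorem 1(i) bounds the time spent at soft plans.

**Borrowed ideas** Volume analysis in dual coordinates comes from Cheung & Piliouras (2019), and Flokas et al. (2020) use volume to exclude stable mixed equilibria. Telescoping with harmonic weights goes back to Monderer & Shapley (1996). Lower bounds built from ever longer phases appear in Panageas et al. (2023) and Anagnostides et al. (2026a). Van Assel et al. (2023) study concavity of the reduced GW barycenter objective.

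## 4 SYNTHETIC EXAMPLES

For $K=2$, write $p_i=N\pi_{i1}$, $s_i=2p_i-1$ and $\theta_i=\ln\frac{p_i}{1-p_i}$. If $D'=I$ and $\lambda=N$, the differences $\phi_i=\partial_{i2}f-\partial_{i1}f$ satisfy
$$\phi=2s+\tfrac2N(2D-\mathbf 1\mathbf 1^\top)s,\qquad\theta^{k+1}=\theta^k+\phi^k/\varepsilon,\qquad\mathrm{Gap}\ge\tfrac1N\sum_i(1-p_i)\max(\phi_i,0). \tag{5}$$

**The perturbation is needed** For $D'=I$, the uniform plan is a fixed point of (2). It never becomes hard.

**A penalty of order $d^2$ is needed** Take $N=3$, $K=2$, $D=0$, $D'=I$, $\varepsilon=4$ and $0<\lambda<1$. Then (1) holds and, up to a constant,
$$f=\tfrac1{18}\big((s_1+s_2+s_3)^2-\lambda|s|^2\big).$$
The soft point $s=(1,-1,0)$ is a strict local minimizer and a fixed point. The update is continuous and does not increase $f$, so nearby starts stay nearby. Their total softness grows linearly.

**The logarithm in Theorem 1(i) is needed** Take $N=8$ in (5) and $2D=\mathbf 1\mathbf 1^\top+8\,I_4\otimes\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$. Then
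$$\phi_1=8\big(p_1-(1-p_2)\big),\qquad \phi_2=4s_1+10s_2.$$
Start within distance $1$ of $\theta_1=-\frac12\ln T$ and $\theta_2=\frac34\ln T$. For large $T$, both coordinates increase and $T^{-1/2}\le\phi_1\le8p_1$. Hence $\theta_1$ becomes positive before step $T$. Until then $S\ge p_1/8$, so $\sum_{k<T}S(\pi^k)\ge\frac{\varepsilon}{64}(\frac12\ln T-1)$.

## 5 CONCLUSION AND FUTURE WORK

From a perturbed start, EGWB reaches a nearly hard clustering quickly, while reaching a $\delta$-stationary point takes $\exp(\Theta(1/\delta))$ iterations in the worst case. The outer process converges for positive $\varepsilon$.

Several limits remain. Theorem 1(ii) concerns the best iterate, and we have not optimized $T_0$. The lower bound is proved for setting (A). The constants in Theorem 3(ii) depend on the instance and the start. In Theorem 3(i), the final plan is only guaranteed to be stationary within its face, because (2) preserves zeros.

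# A APPENDIX

## A.1 MATHEMATICAL PRELIMINARIES

Let $V=\{v\in\mathbb R^{N\times K}:v\mathbf 1=0\}$, with orthogonal projection $P_V$. Write $f_k=f(\pi^k)$, $S_k=S(\pi^k)$ and
$$J_k=\langle\ln\pi^{k+1}-\ln\pi^k,\ \pi^{k+1}-\pi^k\rangle .$$
Pinsker's inequality gives $J_k\ge\|\pi^{k+1}-\pi^k\|_1^2$. By (2),
$$\langle g^k,v\rangle=-\varepsilon\langle\ln\pi^{k+1}-\ln\pi^k,v\rangle\qquad(v\in V). \tag{6}$$

Entries in one row of $\nabla f$ differ by at most $G$. Also, $\nabla\mathcal E$ is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, and entries of plans lie in $[0,1/N]$. Thus, for plans $x,x',y,y'$,
$$|\langle\nabla f(x),y-y'\rangle|\le\tfrac G2\|y-y'\|_1,\qquad|\langle\nabla f(x)-\nabla f(x'),y-y'\rangle|\le2G\|x-x'\|_1. \tag{7}$$
In particular, $\max f-\min f\le G$, and $\mathrm{Gap}$ is $3G$-Lipschitz in $\ell_1$.

**Derivatives for fixed $D'$** We have
$$\partial_{ij}\mathcal E_{D,D'}=2d_j^2\nu_j-4d_j(D\pi)_{ij},\qquad\nabla^2\mathcal E_{D,D'}=2\,\mathbf 1\mathbf 1^\top\otimes D'^2-4D\otimes D'. \tag{8}$$
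Since $|(D\pi)_{ij}|\le M\nu_j$, this gives the value of $L$ in (A).

For $v\in V$, the vector $w=v^\top\mathbf 1$ has sum zero. Hence $|w|^2\le\frac12\|v\|_1^2$, and also $|w|^2\le N\|v\|_F^2$. For $D\succeq0$ it follows that
$$\nabla^2f[v,v]\le2(d^2-\Lambda)|w|^2\le\max(d^2-\Lambda,0)\,\|v\|_1^2. \tag{9}$$

**Concavity of $\bar{\mathcal E}$** Write $D_{ii'}=\langle z_i,z_{i'}\rangle$ with $|z_i|^2\le M$. For a column $u$ of mass $\nu>0$, let $\bar z=\sum_iu_iz_i/\nu$ and $q=\nu|\bar z|^2$. The optimal diagonal entry for this column is $|\bar z|^2\le M$, and the column contributes $-q^2$ to $\bar{\mathcal E}$. Direct differentiation gives
$$\partial_iq=2\langle\bar z,z_i\rangle-|\bar z|^2,\qquad\partial_i\partial_{i'}(q^2)=2\,\partial_iq\,\partial_{i'}q+4|\bar z|^2\langle z_i-\bar z,z_{i'}-\bar z\rangle .$$
This Hessian is positive semidefinite, with entries bounded by $18M^2+16M^2$. Moreover, $\nabla(q^2)\to0$ as $\nu\to0$. So $\bar{\mathcal E}$ is concave and $C^1$ on $\Pi$, and its gradient is given by (8) with $d_j=d_j(\pi)$.

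## A.2 PROOFS OF THEOREMS

We begin with three lemmas, all in the setting of Theorem 1.

**Lemma 1 (Descent and step length)**
$$f_k-f_{k+1}\ge\tfrac\varepsilon2J_k,\qquad\|\pi^{k+1}-\pi^k\|_1\le\tfrac12J_k+2\sqrt{J_kS_k}.$$

**Proof** In each setting, $\nabla^2f[v,v]\le\varepsilon\|v\|_1^2$ on $V$. Taylor's formula, (6) and Pinsker's inequality give the first claim.

For the second, let $p,p'$ be corresponding rows of $N\pi^k,N\pi^{k+1}$, and put $J=\langle\ln p'-\ln p,p'-p\rangle$. Let $u_j=|\sqrt{p'_j}-\sqrt{p_j}|$. The inequality $4(\sqrt a-\sqrt b)^2\le(a-b)\ln(a/b)$ gives $\sum_ju_j^2\le J/4$. If $p_{j^*}$ is a largest entry, then $\sum_{j\ne j^*}p_j\le1-|p|^2$. Therefore
$$\|p'-p\|_1\le2\sum_{j\ne j^*}|p'_j-p_j|\le2\sum_{j\ne j^*}\big(u_j^2+2u_j\sqrt{p_j}\big)\le\tfrac12J+2\sqrt{J(1-|p|^2)}.$$
Average over the rows and apply Cauchy-Schwarz. ∎

The coordinates $\theta=P_V\ln\pi$ identify positive plans with $V$. In these coordinates, (2) is the map $\Psi(\theta)=\theta-\varepsilon^{-1}P_V\nabla f(\pi)$. Put $c=\ln(1+\Lambda/\varepsilon)$.

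**Lemma 2 (Volume expansion)** *The map $\Psi$ is injective, and $\det\Psi'(\theta)\ge\exp\big(\tfrac12cN\,S(\pi)\big)$.*

**Proof** For the $i$-th row $p$ of $N\pi$, let $\Sigma_i=\mathrm{diag}(p)-pp^\top$. Let $\Sigma$ be block diagonal with these blocks. It is positive definite on $V$ and zero on $V^\perp$. Its trace is $NS(\pi)$, and its eigenvalues lie in $[0,\frac12]$ by Gershgorin's theorem.

The derivative of $\pi$ with respect to $\theta$ is $\Sigma/N$. So $\Psi'$ is similar to the restriction to $V$ of
$$Z=I+\alpha\Sigma-\frac1{\varepsilon N}\Sigma^{1/2}H\Sigma^{1/2},\qquad\alpha=\frac{2\Lambda}\varepsilon,\quad H=\nabla^2\mathcal E .$$
As $Z$ is the identity on $V^\perp$, we have $\det\Psi'=\det Z$.

Viewed as a function of $\pi$, $\Psi$ is the projected gradient of $\langle\pi,\ln\pi\rangle-f/\varepsilon$. The Hessian of this function on $V$ is $N\Sigma^{-1/2}Z\Sigma^{-1/2}$. If $Z\succ0$ everywhere, the function is strictly convex and $\Psi$ is injective. It remains to prove $Z\succ0$ and to bound $\det Z$.

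Concavity of $x\mapsto\ln(1+\alpha x)$ on $[0,\frac12]$ gives
$$\ln\det(I+\alpha\Sigma)\ge2cN\,S(\pi). \tag{10}$$

*Setting (B).* Here $H\preceq0$, so $Z\succeq I+\alpha\Sigma$, and (10) suffices.

*Setting (A).* Let $\gamma=2d^2/\varepsilon$ and $Y=\mathbf 1_N\otimes I_K$. Condition (1) says that $\alpha-\gamma\ge-\frac12$. By (8) and $YY^\top\preceq NI$,
$$Z\succeq Z_0:=I+\alpha\Sigma-\tfrac\gamma N\Sigma^{1/2}YY^\top\Sigma^{1/2}\succeq I+(\alpha-\gamma)\Sigma\succ0 .$$
The matrix determinant lemma gives
$$\det Z_0=\det(I+\alpha\Sigma)\,\det\Big(\frac1N\sum_i\big(I+(\alpha-\gamma)\Sigma_i\big)(I+\alpha\Sigma_i)^{-1}\Big).$$
Each summand is symmetric positive definite. By concavity of $\ln\det$, we get $\ln\det Z_0\ge\sum_xh(x)$, where $x$ runs over the eigenvalues of $\Sigma$ and
$$h(x)=(1-\tfrac1N)\ln(1+\alpha x)+\tfrac1N\ln\big(1+(\alpha-\gamma)x\big).$$
The function $h$ is concave with $h(0)=0$. Hence $\ln\det Z_0\ge2h(\frac12)NS(\pi)$.

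Let $b=\min(\frac14,d^2/\varepsilon)$. Using $N\ge2$ and $\lambda\ge8d^2$,
$$\tfrac1N\ln\big(1+\tfrac{\alpha-\gamma}2\big)\ge\tfrac1N\ln(1-b)\ge-\tfrac{4b}{3N}\ge-\tfrac16\min(1,\Lambda/\varepsilon)\ge-\tfrac c4 .$$
Thus $h(\frac12)\ge\frac c2-\frac c4=\frac c4$, as required.

*Setting (C).* Put
$$\tilde\Sigma=\Sigma(I+\alpha\Sigma)^{-1},\qquad X=\frac{\tilde\Sigma^{1/2}H\tilde\Sigma^{1/2}}{\varepsilon N},\qquad y=\frac{2L}{\varepsilon N}\operatorname{tr}\tilde\Sigma\le\frac12 .$$
Then $Z=(I+\alpha\Sigma)^{1/2}(I-X)(I+\alpha\Sigma)^{1/2}$.

Since $\Sigma$ is a weighted graph Laplacian, $(I+\alpha\Sigma)^{-1}$ is a stochastic matrix. So $\tilde\Sigma=\alpha^{-1}(I-(I+\alpha\Sigma)^{-1})$ is also a Laplacian, and $\|\tilde\Sigma\|_1=2\operatorname{tr}\tilde\Sigma$. The entrywise bound on $H$ now gives $|\operatorname{tr}X|\le y$ and $\operatorname{tr}X^2\le y^2$. In particular, $\|X\|_{\rm op}\le\frac12$ and $Z\succ0$.

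Use $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$, and then $\frac x{1+x}\le\ln(1+x)$:
$$\ln\det(I-X)\ge-2y=-\tfrac{2L}\lambda\,\alpha\operatorname{tr}\tilde\Sigma\ge-\tfrac12\ln\det(I+\alpha\Sigma).$$
Together with (10), this finishes the proof. ∎

For $k\ge1$, define
$$\bar r_k=\frac1k\sum_{m<k}\|\pi^k-\pi^m\|_1,\qquad e_k=\frac1k\sum_{m<k}(f_m-f_k)\ge0 .$$
Let $\zeta_k$ be the fraction of indices $m<k$ with $\|\pi^k-\pi^m\|_1>\Lambda/L$, and let $R=-\ln\min_{ij}(N\pi^0_{ij})$.

**Lemma 3 (Comparison with past iterates)**
$$\mathrm{Gap}(\pi^k)\le\frac{\varepsilon R}k+2G\bar r_k,\qquad\frac\Lambda2\bar r_k\le e_k+2L\zeta_k+\Lambda S_k+\frac\Lambda k\sum_{m<k}S_m .$$

**Proof** For $y\in\Pi$, summing (6) gives
$$\sum_{m<k}\langle g^m,\pi^k-y\rangle=\varepsilon\langle\ln(\pi^k/\pi^0),y\rangle-\varepsilon D_{\rm KL}(\pi^k\|\pi^0)\le\varepsilon R .$$
Replace each $g^m$ by $g^k$ using (7), and divide by $k$. This proves the first claim.

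For probability vectors $p,p'$, we have $\langle p,p'\rangle\le\sum_j\min(p_j,p'_j)=1-\frac12\|p-p'\|_1$. Hence
$$|p-p'|^2\ge\|p-p'\|_1-(1-|p|^2)-(1-|p'|^2).$$
Average this over the rows, and let $r=\|\pi^k-\pi^m\|_1\le2$. Taylor's formula then gives
$$f_m+\langle g^m,\pi^k-\pi^m\rangle-f_k\ge\lambda\|\pi^k-\pi^m\|_F^2-\tfrac L2r^2\ge\Lambda(r-S_k-S_m)-\tfrac L2r^2. \tag{11}$$
The term $\frac L2r^2$ is at most $\Lambda r/2$ if $r\le\Lambda/L$, and at most $2L$ otherwise. By (6) again,
$$\sum_{m<k}\langle g^m,\pi^k-\pi^m\rangle=-\varepsilon D_{\rm KL}(\pi^k\|\pi^0)-\varepsilon\sum_{m<k}D_{\rm KL}(\pi^m\|\pi^{m+1})\le0 .$$
Averaging (11) over $m<k$ proves the second claim. ∎

**Proof of Theorem 1** *(i)* Use the coordinates $\ln(\pi_{ij}/\pi_{iK})$, $j<K$. This linear change of coordinates preserves $\det\Psi'$. The start is uniform on a cube of half-side $\sigma$, and each step moves each coordinate by at most $G/\varepsilon$. The $T$-fold iterate of $\Psi$ therefore maps this cube injectively into a cube of half-side $\sigma+GT/\varepsilon$. The change of variables formula, the chain rule and Lemma 2 give
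$$\mathbb E\exp\Big(\tfrac12cN\sum_{k<T}S_k\Big)\le\Big(1+\frac{GT}{\varepsilon\sigma}\Big)^{N(K-1)}.$$
By Markov's inequality, with probability at least $1-T^{-N}$,
$$\tfrac c2\sum_{k<T}S_k\le(K-1)\ln\Big(1+\frac{GT}{\varepsilon\sigma}\Big)+\ln T .$$
This implies (i).

*(ii)* We work on the same event. Implied constants depend only on $K,L,\Lambda,\varepsilon$. By (i) and $\sigma\ge1/T$, we have $\sum_{k<T}S_k=O(\ln T)$. Lemma 1 gives $\sum_kJ_k\le2G/\varepsilon$ and then, by Cauchy-Schwarz,
$$\sum_{k<T}\|\pi^{k+1}-\pi^k\|_1=O(\sqrt{\ln T}).$$
Set $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $\|\pi^k-\pi^{k_j}\|_1>\Lambda/(2L)$. Only $O(\sqrt{\ln T})$ of these times precede $T$.

Give the integer $k$ the weight $1/(k+1)$. The integers in $[\sqrt T,T)$ have total weight $\frac12\ln T+O(1)$. We discard two sets of them.

- Those with $S_k>T^{-1/3}$. Their weight is $O(T^{-1/2}T^{1/3}\ln T)=o(1)$.
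- Those in $[k_j,k_j\ln^2T)$ for some $j\ge1$. Their weight is $O(\sqrt{\ln T}\,\ln\ln T)$.

The remaining integers have weight $(\frac12-o(1))\ln T$. For such a $k$, let $k_j$ be the last of the above times with $k_j\le k$. Every $m\in[k_j,k)$ satisfies $\|\pi^k-\pi^m\|_1\le\Lambda/L$. Hence $\zeta_k\le k_j/k\le1/\ln^2T$.

With $\bar f_k=\frac1k\sum_{m<k}f_m$, we have $e_k/(k+1)=\bar f_k-\bar f_{k+1}$. So $\sum_ke_k/(k+1)\le G$, and some remaining $k$ satisfies $e_k\le(2+o(1))G/\ln T$. Since $R\le\ln T+2$, Lemma 3 gives
$$\bar r_k\le\frac{(4+o(1))G}{\Lambda\ln T},\qquad\mathrm{Gap}(\pi^k)\le\frac{(8+o(1))G^2}{\Lambda\ln T}.$$
Finally, $\|\pi^k-\Gamma^k\|_1\le2T^{-1/3}$ and $\mathrm{Gap}$ is $3G$-Lipschitz. The same bound therefore holds for $\Gamma^k$. ∎

**Proof of Theorem 2** We use the notation of (5). A chain of nodes will change labels one at a time, at geometrically spaced times. Meanwhile, groups of sensor nodes take turns preferring the other label, never for long enough to switch. Implied constants are absolute, and $T$ is large.

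*Step 1: the instance.* Let $n=\lceil10\ln T\rceil$, $N=12n$ and $\kappa=1/40$. There are chain nodes $1,\dots,n$, ten groups of $n$ sensors indexed by $r\in\mathbb Z_{10}$, and $n$ anchors. The following objects are indexed by the non-anchor nodes.

- $A$ is the adjacency matrix of the path $1,\dots,n$, extended by zero.
- $u_r$ equals $1$ on sensor group $r$, $\kappa$ on chain nodes $i\equiv r$, and $-\kappa$ on chain nodes $i\equiv r+1\pmod{10}$. It is zero elsewhere.
- $b'$ equals $9$ on chain node $1$, $-1$ on the other chain nodes, and $-\kappa/4$ on the sensors.

Set
$$C=21I+10A+\sum_ru_ru_r^\top\succeq I,\qquad b=b'+\kappa u_0,\qquad w=13\cdot\mathbf 1+\frac{C\mathbf 1+2b}n .$$
Listing the anchors last, define
$$2D=\begin{pmatrix}\mathbf 1\mathbf 1^\top+C&w\mathbf 1^\top\\ \mathbf 1w^\top&\beta\,\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
The entries of $C$, $b$ and $w$ are $O(1)$. By Cauchy-Schwarz,
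$$(\mathbf 1^\top Cv)^2\le(\mathbf 1^\top C\mathbf 1)\,v^\top Cv=O(n^2)\,v^\top Cv,\qquad(b^\top v)^2\le O(n)\,v^\top Cv .$$
So $ww^\top\preceq\beta(\mathbf 1\mathbf 1^\top+C)$ for a large absolute constant $\beta$. Then $D\succeq0$ and $M=O(1)$, and (A) holds.

We also take $\beta>48+24\|w\|_\infty$. While all anchors have $s_i\ge\frac12$, each has $\phi_i\ge\beta/12-4-2\|w\|_\infty>0$.

*Step 2: the drifts.* Let $\ell=2\ln N$ and $t_0=10^4\ell$. Call a node *on* if $\theta_i\ge\ell$ and *off* if $\theta_i\le-\ell$. In these cases $p_i$ is within $N^{-2}$ of $1$ or $0$, respectively. Let $\hat\pi$ have $\theta_i=t_0$ on the anchors and $\theta_i=-t_0$ elsewhere. Its entries are $N^{-O(1)}$, and the anchors stay on forever.

Attach the time $t=t_0+k\eta$ to step $k$, where $\eta=4/(\varepsilon N)\le1$. The drift of $\theta_i$ per unit time is $\psi_i=N\phi_i/4$. For a non-anchor node, substitution into (5) gives
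$$\psi_i=Np_i+(Cp)_i+b_i+O(1/N).$$
Extend the chain by $p_0=1$ and $p_{n+1}=0$, and put
$$U_r=\sum_{0\le i\le n,\ i\equiv r}(p_i-p_{i+1}).$$
Say that the state is in *phase $i$* if all sensors are off, all chain nodes before $i$ are on, and all chain nodes after $i$ are off. In phase $i$, up to errors $O(1/N)$, we have $U_{i-1}=1-p_i$, $U_i=p_i$, and $U_r=0$ for the other residues. The drifts are then
$$\psi=\kappa(U_r-\tfrac14)+O(1/N)\qquad\text{for a sensor in group }r, \tag{12}$$
$$\psi_j=(N+21)p_j+10p_{j-1}+10p_{j+1}-1+\kappa^2(U_j-U_{j-1})+O(1/N)\qquad\text{for chain node }j. \tag{13}$$

*Step 3: the chain.* We follow the run until node $n$ is on or some sensor ceases to be off. Step 4 excludes the second event. Let $a_i$ be the first time at which chain node $i$ is not off, and $\tau_i$ the first time at which it is on. Set $a_0=\tau_0=t_0$. We claim, by induction on time, that the state is in phase $i$ during $[\tau_{i-1},\tau_i]$ and that
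$$1.11\,a_{i-1}\le a_i\le\tau_i\le1.12\,a_{i-1}. \tag{14}$$

In phase $i$, formula (13) has three consequences.

- Nodes before $i$ have positive drift, so they stay on.
- Node $i$ has drift at least $8$, and drift $9\pm10^{-3}$ while it is off. In particular, $\tau_i-a_i\le\ell$.
- Nodes after $i$ have drift $-1\pm10^{-3}$, except that node $i+1$ receives an extra drift in $[0,10]$ during $[a_i,\tau_i)$.

For $t\le\tau_{j-1}$, it follows that
$$|\theta_j+t|\le10^{-3}t+10\ell+1\le0.003\,t .$$
So node $j$ stays off until $\tau_{j-1}$, which maintains the phases. At time $\tau_{i-1}$, node $i$ starts rising from $-(1\pm0.003)\tau_{i-1}$ at speed $9\pm10^{-3}$. Hence $a_i/\tau_{i-1}\in[1.11,1.112]$. Since $\tau_j\le a_j+\ell\le1.0001\,a_j$, this gives (14).

*Step 4: the sensors stay off.* We have $U_r\le1+O(1/N)$ at all times considered, and $U_r=O(1/N)$ outside the intervals $[a_i,\tau_{i+1})$ with $i\equiv r$. By (14), the parts of these intervals before time $t$ have total length at most
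$$\Big(1-\frac1{1.12}\Big)t+0.12\,t\sum_{m\ge1}1.11^{-10m}<\frac t5 .$$
The first term accounts for the most recent interval. By (12), every sensor satisfies
$$\theta\le-t_0+1+\kappa\Big(\frac t5-\frac{t-t_0}4\Big)+O(t/N)\le-\frac{t_0}2 .$$
This estimate uses only drifts before time $t$, so there is no first time at which a sensor ceases to be off.

*Step 5: the gap.* In every phase, some $U_r$ is at least $\frac12-O(1/N)$. The $n$ sensors of that group have $\psi\ge\kappa/5$ and $1-p\ge\frac12$. By (5),
$$\mathrm{Gap}\ge\frac nN\cdot\frac12\cdot\frac{4\kappa}{5N}=\frac1{1200N}.$$
This holds until time $\tau_n\ge1.11^nt_0\ge Tt_0$, and hence for at least $T$ steps. ∎

**Proof of Theorem 3** Let $F_t=\mathcal E_{D,D'(t)}-\lambda\|\cdot\|_F^2$. By (3) and (8), $F_t\ge\Phi$, and the two functions have the same value and gradient at $\pi(t)$. Under (4), inequality (9) gives the descent estimate of Lemma 1 for $F_t$, on any face of $\Pi$. Hence
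$$\Phi(\pi(t))-\Phi(\pi(t+1))\ge\frac\varepsilon2\sum_{k\text{ in round }t}J_k. \tag{15}$$
For $m=1$, inequality (15) follows from (6) and concavity of $\Phi$, without (4).

We also use two facts about the update (2). It is continuous on $\Pi$. At a fixed point, the gradient is constant on the support of each row.

*(i)* We need the following result of Chen & So (2026, Theorem 1 and Proposition 3). Let $P=\{x\ge0:Ax=b\}$ contain a positive point, with $A$ of full row rank. Let $F$ be $C^1$ and subanalytic, with $L_0\langle x,\ln x\rangle-F$ convex on $P$. Then every bounded entropic mirror descent sequence with a positive start and a constant step size below $1/L_0$ converges to a stationary point.

The Hessian of $\langle\pi,\ln\pi\rangle$ is at least $\|v\|_1^2$ on plans. By (4) and (9), the result applies to $F_t$ on the face determined by the support of $\pi(t)$, with some $L_0<\varepsilon$. So each inner limit exists.

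The supports of $\pi(t)$ are nested, so they eventually equal a fixed set $\mathcal S$. From then on, $\nabla F_t(\pi(t+1))$ is constant on each row of $\mathcal S$. Since $\Phi(\pi(t+1))\le F_t(\pi(t+1))\le\Phi(\pi(t))$ and $\Phi(\pi(t))$ converges, (3) gives
$$\omega_t:=\max_j\nu_j(t+1)\,|d_j(t)-d_j(t+1)|\to0 .$$
By (8), the entries of $\nabla F_t-\nabla\Phi$ at $\pi(t+1)$ are at most $8M\omega_t$ in absolute value.

Thus, at any limit point $\bar\pi$, the gradient $\nabla\Phi(\bar\pi)$ is constant on each row of $\mathcal S$. By concavity, $\bar\pi$ *maximizes* $\Phi$ among plans supported in $\mathcal S$. But $\Phi(\pi(t))$ decreases to $\Phi(\bar\pi)$, so it is constant once the support equals $\mathcal S$. By (15), $\pi(t)$ is then constant too.

*(ii)* By (15), $J_k\to0$. Hence $\pi(t+1)-\pi(t)\to0$, and the set $\Omega$ of limit points is connected. The first step of each round is (2) applied to $\Phi$, so every point of $\Omega$ is a fixed point of that update. By concavity, it maximizes $\Phi$ on the face determined by its support.

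We claim that two points of $\Omega$ with the same support have the same projected gradient $P_V\nabla\Phi$. Indeed, $\Phi$ is constant on the segment joining them. Let $x,x'$ lie in the open segment, so that both gradients are orthogonal to $x-x'$. The nonnegative function
$$y\mapsto\Phi(x)+\langle\nabla\Phi(x),y-x\rangle-\Phi(y)$$
vanishes at $x'$. Therefore $\langle\nabla\Phi(x)-\nabla\Phi(x'),y-x'\rangle\ge0$ for all $y\in\Pi$. Exchanging $x$ and $x'$ gives the reverse inequality. So $P_V\nabla\Phi(x)=P_V\nabla\Phi(x')$, and continuity extends this to the endpoints.

The continuous map $P_V\nabla\Phi$ thus takes finitely many values on the connected set $\Omega$. It equals a constant $g$ there. The gradients $\nabla F_t$ are uniformly Lipschitz, and the displacement within a round tends to zero. Hence all projected gradients used by the process converge to $g$.

By (2), every entry $\pi_{ij}(t)$ with $g_{ij}>\min_lg_{il}$ decays geometrically. Each $\bar\pi\in\Omega$ is therefore supported on the row minima of $g$, so it is stationary on $\Pi$. Concavity gives
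$$0\le\Phi(\pi(t))-\Phi(\bar\pi)\le\langle g,\pi(t)-\bar\pi\rangle=O(\rho^{2t})$$
for some $\rho<1$. By (15) and Pinsker's inequality, $\|\pi(t+1)-\pi(t)\|_1=O(\rho^t)$. Summing the tail proves the claim. ∎
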